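# How Many Classes Can a One-Bit or Sparse Linear Classifier Separate?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many classes of a Gaussian mixture in dimension $d$ a linear classifier can separate when its weights lie in a fixed finite alphabet, with or without a sparsity constraint. The answer is $e^{(C+o(1))d}$, and we give a scalar formula for $C$ for every alphabet and sparsity level. Above this capacity the accuracy of every such classifier tends to zero, even if all weights are designed jointly from the true means. For one-bit weights we solve the scalar problem and show that strongly $\ell_\infty$-regularized regression attains the capacity from corrupted labels. Pruning behaves differently. Under an insufficient total budget of nonzero weights, the best accuracy is proportional to the budget and is attained by abandoning whole classes. Sharing the same budget evenly among the classes gives accuracy tending to zero.

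## 1 Introduction

A linear classifier stores one weight vector per class, so compression matters most when the classes are numerous. Ghane, Akhtiamov and Hassibi [1] studied compression for Gaussian mixtures with corrupted labels. They found that strong $\ell_\infty$ and $\ell_1$ regularization produce one-bit and sparse classifiers that often perform almost as well as ridge regression. They also asked for the best performance among all one-bit or sparse classifiers.

If the noise level and the number of classes $k$ are fixed while $d$ grows, the class means drift apart and compression costs almost nothing. We keep the noise level fixed and ask **how many classes can be added before every compressed classifier fails**.

Lower bounds come from quantizing each mean separately. An upper bound must also exclude joint designs, and these can help. For two classes with independent means, the difference of two sign vectors can be any vector in $\{0,\pm2\}^d$. Choosing that difference directly retains about $0.81$ of the optimal squared margin, whereas taking the signs of the means retains $2/\pi$.

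We prove that joint design cannot increase the exponential growth rate of the number of classes. This gives three results.

1. Every finite alphabet and sparsity level has a capacity given by a scalar formula, with a strong converse.
2. The one-bit capacity is $\max_{t\ge0}\{t\theta\sqrt{2/\pi}-\mathbb E\log\cosh(tG)\}$. Here $G\sim\mathcal N(0,1)$ and $\theta$ is the correlation between a centered input and its centered class mean. Regression with an $\ell_\infty$ penalty and an intercept attains it.
3. When pruning is severe, optimal classifiers must abandon some classes, although the model is symmetric in the classes.

## 2 Related works

The closest work is [1], which analyzes particular regularizers for fixed $k$. Its precursor [2] identifies the best one-bit and sparse classifiers for two classes and a single weight vector. Uncompressed multiclass classifiers are analyzed in [3, 4]. The recent paper [5] considers many Gaussian classes, but binarizes the inputs with random hyperplanes.

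The trade-off between storage and the number of identifiable patterns was studied by Westover and O'Sullivan [6] and by Tuncel [7]. They compress each template separately and allow an arbitrary decoder. For Gaussian templates and one bit per coordinate, the resulting rate is $-\frac12\log(1-\frac34\theta^2)$. This is the closest earlier converse we know. It does not use linearity and is strictly larger than the capacity found here.

Our achievability proof is the classical argument for the LM rate of mismatched decoding [8, 9]. In that theory the LM rate is not optimal in general, even for binary inputs [10]. Our contribution is the matching converse when nature draws the means and the designer chooses all the weights.

Lemma 3.1 below resembles the forward-reverse Brascamp–Lieb inequalities of [11] and is related to information-constrained optimal transport [12, 13]. Its use in the converse borrows the idea of containers from combinatorics [14].

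Hooker et al. [15] observed that pruning damages some classes far more than others, and [16, 17] analyze mechanisms for this. Theorem 4.4 gives a model in which the effect is forced by optimality and has an exact size.

## 3 Setup and preliminaries

### 3.1 The Gaussian mixture model

There are $k$ equally likely classes, and class $\ell$ has law $\mathcal N(\mu_\ell,\sigma^2I_d)$. As in [1], the means are equicorrelated:
$$\mu_\ell=\sqrt r\,\mu_0+\sqrt{1-r}\,g_\ell,$$
where $\mu_0,g_1,\dots,g_k$ are independent standard Gaussian vectors. Put
$$\theta=\sqrt{\frac{1-r}{1-r+\sigma^2}}.$$
After the change of variables $x\mapsto(x-\sqrt r\mu_0)/\sqrt{1-r+\sigma^2}$, class $\ell$ has law
$$P_\ell=\mathcal N\big(\theta g_\ell,(1-\theta^2)I_d\big).$$
All proofs use these coordinates. We write $\gamma$ for standard Gaussian measure, $\varphi$ and $\Phi$ for the normal density and distribution function, and $Q=1-\Phi$. Logarithms are natural.

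### 3.2 Classification error for compressed linear classifiers

Fix a finite set $A\subset\mathbb R$ with $|A|\ge2$, such as $\{\pm1\}$, $\{0,\pm1\}$ or a floating-point format. An *$A$-classifier* predicts
$$\hat y=\arg\max_\ell S_\ell(x),\qquad S_\ell(x)=\alpha_\ell w_\ell^Tx+\beta_\ell,$$
where $w_\ell\in A^d$, $\alpha_\ell>0$ and $\beta_\ell\in\mathbb R$. Ties go to the smallest index. This family is preserved by the change of variables above.

The accuracy on class $\ell$ is $P_\ell(\hat y=\ell)$. Its average over $\ell$ is the accuracy $1-P_e$. To *switch off* a class, set $w_\ell=0$ and make $\beta_\ell$ so negative that the class is predicted with negligible probability.

### 3.3 The scalar problem

For a measurable $q:\mathbb R\to A$, a function $b:A\to\mathbb R$ and $t\ge0$, put $V=q(G)$ and
$$J(q,b,t)=H(V)+\mathbb E[t\theta VG+b(V)]-\mathbb E\log\sum_{a\in A}e^{taG+b(a)},$$
where $H$ is entropy. Let $X$ be standard normal and jointly Gaussian with $G$, with correlation $\theta$. Then $J$ is $H(V)$ minus the log-loss of a softmax prediction of $V$ from $X$. Hence
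$$J\le I(V;X)\le H(V).$$

For $p\in(0,1]$, with $p=1$ if $0\notin A$, define
$$C_A(\theta,p)=\sup\Big\{\sum_j\pi_jJ(q_j,b_j,t)\ :\ \sum_j\pi_j\,\mathbb P(q_j(G)\ne0)\le p\Big\}.$$
The supremum runs over $t\ge0$, finite probability vectors $\pi$ and pairs $(q_j,b_j)$. Monotone quantizers and two pairs suffice, so the problem is finite-dimensional. We write $C_A(\theta)=C_A(\theta,1)=\sup J$.

As a bounded supremum of affine functions of $\theta$, the function $C_A(\theta,p)$ is continuous in $\theta\in(0,1)$.

### 3.4 Standard tools

We use four known facts; see [18] for (T2) and (T3). Here $G$ is a standard Gaussian of the appropriate dimension.

- **(T1)** Marginals of log-concave functions are log-concave (Prékopa [19]).
- **(T2)** A $1$-Lipschitz function of $G$ deviates from its mean by $y$ in a given direction with probability at most $e^{-y^2/2}$. If $\gamma(E)\ge\eta$, the $\rho$-neighborhood of $E$ has measure at least $\Phi(\Phi^{-1}(\eta)+\rho)$.
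- **(T3)** If $u_1,\dots,u_M$ are at mutual distance at least $\zeta$, then $\mathbb E\max_iu_i^TG\ge c_0\zeta\sqrt{\log M}$ for an absolute constant $c_0>0$ (Sudakov).
- **(T4)** With $V,G,X$ as in Section 3.3, $I(V;X)\le\theta^2I(V;G)$ [20].

### 3.5 Overview of approach

The converse rests on the following inequality.

**Lemma 3.1.** *Let $h:\mathbb R^d\to\mathbb R$ be measurable with at most linear growth. Let $t\ge0$ and $f(w)=\log\mathbb E\,e^{tw^TG-h(G)}$. Then*
$$\mathbb E\max_{w\in A^d,\ \|w\|_0\le pd}\big[t\theta\,w^TG-f(w)\big]\le\mathbb Eh(G)+d\,C_A(\theta,p).$$

We cannot apply it to a classifier directly, because the weights depend on all the means. Instead, we attach a half-space to each well-classified class and summarize these half-spaces by a polyhedron with at most $k/d^2$ faces. There are few enough such polyhedra for a union bound.

For a fixed polyhedron, log-concavity and Lemma 3.1 show that above capacity most of the half-spaces reach close to the origin. Sudakov's inequality then shows that they cover almost all of the space, which is incompatible with classifying the other classes.

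## 4 Main Results

### 4.1 Assumptions and notation

- **(A1)** The data follow the model of Section 3.1.
- **(A2)** The parameters $\sigma>0$ and $r\in[0,1)$ and the alphabet $A$ are fixed.
- **(A3)** $k=\lceil e^{Rd}\rceil$ for a fixed $R>0$, and $d\to\infty$.

Only Theorem 4.3 involves a training set. For it we use a fixed-count model of label corruption.

- **(A4)** There are $n=mk$ training points, with $m\to\infty$. Their classes and labels are fixed in advance. Each label is carried by $m$ points. Of these, $(1-c+o(1))m$ come from the correct class and $o(m)$ come from any other single class, uniformly over labels and classes. Here $c\in[0,1)$ is fixed.

Since $m$ may grow arbitrarily slowly, (A4) includes the over-parametrized case $n\ll dk$.

### 4.2 The Capacity Theorem

**Theorem 4.1.** *Assume (A1)–(A3), and fix $p$ as in Section 3.3.*

*(i) If $R<C_A(\theta,p)$, there is an $A$-classifier with $\|w_\ell\|_0\le pd$ for all $\ell$ such that $P_e\to0$ in probability.*

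*(ii) If $R>C_A(\theta,p)$ and $\varepsilon>0$, then the following holds with probability tending to one. For every $A$-classifier, fewer than $\varepsilon k$ classes have both $\|w_\ell\|_0\le pd$ and accuracy at least $\varepsilon$.*

With $p=1$, the best accuracy therefore jumps from one to zero at $R=C_A(\theta)$. Part (ii) holds for all classifiers simultaneously, so it covers every loss, regularizer, training algorithm and training set.

### 4.3 Main Theorems

We first solve the scalar problem for one bit.

**Theorem 4.2 (One-Bit Capacity).** *If $|A|=2$, then $C_A(\theta)$ equals*
$$C_1(\theta):=\max_{t\ge0}\Big\{t\theta\sqrt{2/\pi}-\mathbb E\log\cosh(tG)\Big\}.$$

Thus no choice of thresholds, scales or intercepts improves on the signs of the centered means.

Next consider the regression of [1], with an unpenalized intercept added:
$$\min_{w,\beta}\ \sum_{i=1}^n\big(w^Tx_i+\beta-\mathbf 1\{y_i=\ell\}\big)^2+\lambda\|w\|_\infty .$$
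Let $\bar x$ be the training average, $v_\ell=\sum_{i:y_i=\ell}(x_i-\bar x)$ and $\lambda_\ell=2\|v_\ell\|_1$. The fitted score is $w^T(x-\bar x)+1/k$. The zero vector is optimal exactly when $\lambda\ge\lambda_\ell$, so the strongest useful regularization is $\lambda\uparrow\lambda_\ell$.

**Theorem 4.3 ($\ell_\infty$-Regularization).** *Assume (A1)–(A4). Almost surely, the minimizers satisfy $w/\|w\|_\infty\to\operatorname{sign}(v_\ell)$ as $\lambda\uparrow\lambda_\ell$. If $R<C_1(\theta)$, the one-bit classifier*
$$\hat y=\arg\max_\ell\ \operatorname{sign}(v_\ell)^T(x-\bar x)$$
*has $P_e\to0$ in probability.*

This convex method, trained on corrupted labels, attains the capacity of the best one-bit classifier built from the true means.

We turn to pruning. Suppose $0\in A$ and $R<C_A(\theta)$, and let
$$p_*=\inf\{p:C_A(\theta,p)>R\}.$$
Call $R$ *regular* if $C_A(\theta,p)<R$ for all $p<p_*$. A monotone function is constant on at most countably many maximal intervals, so all but countably many $R$ are regular.

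**Theorem 4.4 (Pruning).** *Assume (A1)–(A3), with $0\in A$ and $R<C_A(\theta)$ regular. Then $0<p_*<1$. Among $A$-classifiers with at most $pdk$ nonzero weights in total, the best accuracy converges in probability to*
$$\min\{1,\ p/p_*\}.$$
*If $p<p_*$ and $\varepsilon>0$, then with probability tending to one:*

*(a) every such classifier has accuracy below $\varepsilon$ on at least $(1-p/p_*-\varepsilon)k$ classes;*

*(b) every $A$-classifier with $\|w_\ell\|_0\le pd$ for all $\ell$ has accuracy below $\varepsilon$.*

For example, with half the necessary budget one can classify half of the classes almost perfectly. Dividing that budget evenly leaves almost every class misclassified.

At high sparsity, the precision of the surviving weights does not matter to first order.

**Corollary 4.5.** *For every finite $A$ containing $0$, we have $C_A(\theta,p)\sim\theta^2p\log(1/p)$ as $p\to0$.*

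## 5 Numerical Illustration

The table evaluates the formulas; it does not report simulations. The first row is the Shannon capacity of the Gaussian channel. The middle column corresponds to $r=0.8$ and $\sigma=1$, the values in the main experiments of [1].

| Classifier | Capacity | $\theta\to0$ | $\theta^2=1/6$ | $\theta\to1$ |
|---|---|---|---|---|
| Real weights | $-\frac12\log(1-\theta^2)$ | $\theta^2/2$ | $0.091$ | $\infty$ |
| One bit per coordinate, any decoder | $-\frac12\log(1-\frac34\theta^2)$ | $3\theta^2/8$ | $0.067$ | $\log2$ |
| One-bit linear | $C_1(\theta)$ | $\theta^2/\pi$ | $0.056$ | $\log2$ |

For these parameters, where real weights separate $k$ classes, one-bit weights separate about $k^{0.6}$.

## 6 Conclusion

We have determined the exponential growth rate of the number of Gaussian classes that a quantized or sparse linear classifier can separate. Quantization fails for almost all classes at once, whereas optimal pruning loses classes in proportion to the missing budget. Our converse requires a fixed finite alphabet. Sparse classifiers with unbounded precision, anisotropic noise and the behavior exactly at capacity are not covered.

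## A Proof of Lemma 3.1

Fix $t$. There is $\kappa\ge0$ such that, for all $q$ and $b$,
$$J(q,b,t)-\kappa\,\mathbb P(q(G)\ne0)\le\Gamma:=C_A(\theta,p)-\kappa p.\tag{1}$$
For $p=1$ take $\kappa=0$. For $p<1$, the supremum defining $C_A$, taken at this fixed $t$, is a finite, nondecreasing, concave function of the budget. Take $\kappa$ to be a supergradient at $p$.

Define operators
$$(T_ih)(x)=\max_{a\in A}\Big[t\theta ax_i-\kappa\mathbf 1\{a\ne0\}-\log\mathbb E_{G_i}e^{taG_i-h(x_1,\dots,G_i,\dots,x_d)}\Big].$$
They are order-preserving and preserve linear growth. We claim that
$$\mathbb E\,T_ih(G)\le\mathbb Eh(G)+\Gamma.\tag{2}$$

By conditioning on the other coordinates, it suffices to take $d=1$. Let $q(x)$ be the least maximizing $a$, and let $\nu$ be the law of $V=q(G)$. Put $b(a)=\log\nu(a)-f(a)$. Values $b(a)=-\infty$ are permitted in (1) by dominated convergence. Since $H(V)+\mathbb Eb(V)=-\mathbb Ef(V)$, inequality (1) gives
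$$\mathbb E\,T_1h(G)\le\Gamma+\mathbb E\log\sum_a\nu(a)e^{taG-f(a)}.$$
By Jensen's inequality and the definition of $f$, the last term is at most
$$\mathbb Eh(G)+\log\sum_a\nu(a)e^{-f(a)}\,\mathbb Ee^{taG-h(G)}=\mathbb Eh(G).$$
This proves (2).

Now fix $w\in A^d$ and choose $a=w_i$ in each $T_i$. Monotonicity gives
$$(T_1\cdots T_dh)(x)\ge t\theta w^Tx-\kappa\|w\|_0-f(w).$$
Maximize over $\|w\|_0\le pd$, take expectations and apply (2) $d$ times. ∎

## B Proof of Theorem 4.1

### B.1 Achievability

Choose $\delta>0$ and an admissible mixture with value $\bar J>R+3\delta$. Necessarily $t>0$, because $J\le0$ at $t=0$.

If $p<1$, we may assume that the sparsity constraint is strict. To arrange this, mix in a small amount of $q\equiv0$, for which $J\to0$ as $b(0)\to\infty$.

Assign the pair $(q_j,b_j)$ to $\pi_jd+O(1)$ coordinates. Write $(q_i,b_i)$ for the pair at coordinate $i$, and $\nu_i$ for the law of $q_i(G)$. Set $w_{\ell i}=q_i(g_{\ell i})$ and
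$$S_\ell(x)=\sum_i\big[tw_{\ell i}x_i+b_i(w_{\ell i})-\log\nu_i(w_{\ell i})\big],\qquad Z(x)=\sum_i\log\sum_ae^{tax_i+b_i(a)}.$$

Let $x$ come from class $\ell$, and average over the means as well. Then $S_\ell(x)-Z(x)$ is a sum of independent terms of bounded variance, with total mean $\bar Jd+O(1)$. It exceeds $(R+2\delta)d$ with probability tending to one.

For $\ell'\ne\ell$, the vector $w_{\ell'}$ is independent of $x$, so $\mathbb Ee^{S_{\ell'}(x)-Z(x)}\le1$. Markov's inequality and a union bound show that all these differences are at most $(R+\delta)d$, with probability tending to one. Hence
$$\mathbb P\Big(S_\ell(x)\ge\max_{\ell'\ne\ell}S_{\ell'}(x)+\delta d\Big)\to1.\tag{3}$$
If $p<1$, only $o(k)$ of the weight vectors exceed the budget, in probability. Switch those classes off. ∎

### B.2 A lemma on convex sets

From now on $R>C_A(\theta,p)$ and $d$ is large. Constants may depend on $A,\theta,p,R,\varepsilon$. Put $N=\lfloor k/d^2\rfloor$, so that
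$$Rd-O(\log d)\le\log N\le Rd.$$
For $w\ne0$ write $u_w=w/\|w\|$. Note that $\|w\|$ takes at most $(d+1)^{|A|}$ values on $A^d$.

For a convex set $E$, let $B(E)$ be the set of $g$ with $\|g\|\le2\sqrt d$ for which some nonzero $w\in A^d$ satisfies
$$\|w\|_0\le pd,\qquad u_w^Tg\ge d^{1/4},\qquad\gamma\big(E\cap\{x:u_w^Tx\ge\theta u_w^Tg+2\log d\}\big)\le1/N.$$

**Lemma B.1.** *For large $d$, every convex $E$ with $\gamma(E^c)\le d^{-10}$ satisfies $\gamma(B(E))\le1/d$.*

*Proof.* By continuity, choose $\theta'\in(\theta,1)$ with $C_A(\theta',p)<R$.

The function $F_w(y)=\gamma(E\cap\{u_w^Tx\ge y\})$ is continuous and nonincreasing, with $F_w(0)\ge1/3$. It is log-concave by (T1). Let $\tau_w>0$ be the least solution of $F_w(y)=1/N$. Let $\mathcal W$ consist of the nonzero $w\in A^d$ with $\|w\|_0\le pd$ and $\tau_w\le3\sqrt d$.

Fix $w\in\mathcal W$. A tangent to $\log F_w$ at $\tau_w$ gives $\xi$ with
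$$F_w(y)\le N^{-1}e^{-\xi(y-\tau_w)}\quad\text{for all }y.$$
Taking $y=0$ shows that $\xi\ge R\sqrt d/4$. Put $\xi_0=\min\{\xi,d\}$ and $\tau'_w=\tau_w+R$. Then
$$F_w(y)\le\min\big\{1,\ N^{-1}e^{-\xi_0(y-\tau'_w)}\big\}.$$
The only case needing comment is $\xi>d$ and $y<\tau_w$. There the second entry is at least $e^{Rd}/N\ge1$.

Let $s=\lfloor\xi_0\rfloor-1$, so $1\le\xi_0-s<2$. Integrating the tail bound gives
$$\mathbb E\big[\mathbf 1_E(G)e^{su_w^TG}\big]=\int se^{sy}F_w(y)\,dy\le\frac{\xi_0}{\xi_0-s}\,e^{s\tau'_w}N^{-s/\xi_0}\le e^{s\tau'_w-Rd+O(\sqrt d)}.$$

Take $h(x)=d(\|x\|+R)\mathbf 1_{E^c}(x)$. Cauchy–Schwarz gives $\mathbb Eh(G)\le1$. Outside $E$ we have $su_w^Tx-h(x)\le-Rd$. Therefore
$$\log\mathbb Ee^{su_w^TG-h(G)}\le s\tau'_w-Rd+O(\sqrt d).$$

Split $\mathcal W$ into at most $d(d+1)^{|A|}$ groups according to the pair $(s,\|w\|)$. In each group, apply Lemma 3.1 with $\theta'$ and $t=s/\|w\|$:
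$$s\,\mathbb E\max_{w\text{ in the group}}\big[\theta'u_w^TG-\tau'_w\big]\le dC_A(\theta',p)-Rd+O(\sqrt d)\le0.$$
Each maximum is $1$-Lipschitz. By (T2) and a union bound over the groups, outside a set of $g$ of measure $1/d$,
$$\theta'u_w^Tg\le\tau_w+R+\log d\qquad\text{for all }w\in\mathcal W.\tag{4}$$

Suppose $w$ witnesses $g\in B(E)$. Then $\tau_w\le\theta u_w^Tg+2\log d\le3\sqrt d$, so $w\in\mathcal W$. If (4) held at $g$, it would give $(\theta'-\theta)d^{1/4}\le R+3\log d$. This is false for large $d$. ∎

### B.3 The converse

We may assume $\varepsilon<1$.

**Step 1: an event that does not depend on the classifier.** Consider the half-spaces
$$\Pi(w,j)=\{x:u_w^Tx\ge j\},\qquad w\in A^d\setminus\{0\},\quad j\in\mathbb Z,\quad|j|\le d.$$
Let $\mathcal E$ be the family of complements of unions of at most $N$ of them. Then $|\mathcal E|\le e^{O(dN)}=e^{O(k/d)}$.

With probability tending to one, the following three statements hold.

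- (E1) $\big|k^{-1}\sum_\ell P_\ell(E)-\gamma(E)\big|\le d^{-1/4}$ for every $E\in\mathcal E$.
- (E2) For every $E\in\mathcal E$ with $\gamma(E^c)\le d^{-10}$, at most $2d^{-1/4}k$ of the $g_\ell$ lie in $B(E)$.
- (E3) At most $k/d$ of the $g_\ell$ have norm above $2\sqrt d$.

For (E1) and (E2), use $\mathbb EP_\ell(E)=\gamma(E)$ and Lemma B.1. Hoeffding's inequality bounds each failure probability by $2e^{-2k/\sqrt d}$, which survives the union bound over $\mathcal E$. Statement (E3) follows from Markov's inequality.

Work on this event. Suppose that some $A$-classifier has at least $\varepsilon k$ classes with $\|w_\ell\|_0\le pd$ and accuracy at least $\varepsilon$. Discard those with $\|g_\ell\|>2\sqrt d$. Also discard any with $w_\ell=0$; at most one such class is ever predicted. Call the remaining classes *good*, and write $u_\ell=u_{w_\ell}$.

**Step 2: from scores to half-spaces.** Choose $K>0$ with $Q(K)=\varepsilon/2$. For good $\ell$ put
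$$j_\ell=\lceil\theta u_\ell^Tg_\ell+K\rceil,\qquad\Pi_\ell=\Pi(w_\ell,j_\ell).$$
Then $P_\ell(\Pi_\ell)\le\varepsilon/2$. Also $\Pi_\ell=\{S_\ell\ge\eta_\ell\}$, where $\eta_\ell=\alpha_\ell\|w_\ell\|j_\ell+\beta_\ell$.

Sort the good classes by $\eta_\ell$. Split them into a lower half $\mathcal L$ and an upper half $\mathcal U$, each of size at least $\varepsilon k/3$. If $x\notin\Pi_\ell$ is classified as $\ell\in\mathcal L$, then for every $\ell'\in\mathcal U$,
$$S_{\ell'}(x)\le S_\ell(x)<\eta_\ell\le\eta_{\ell'}.$$
Thus $x\notin\Pi_{\ell'}$.

For $I\subset\mathcal U$ put $E_I=\bigcap_{\ell\in I}\Pi_\ell^c$. We have shown that $P_\ell(E_I)\ge\varepsilon/2$ for all $\ell\in\mathcal L$. By (E1),
$$\gamma(E_I)\ge\varepsilon^2/7\qquad\text{whenever }I\subset\mathcal U,\ |I|\le N.\tag{5}$$

**Step 3: most half-spaces reach close to the origin.** Let $\rho=\lceil\log d\rceil$ and $\Pi_\ell^+=\Pi(w_\ell,j_\ell+\rho)$. Start with $E=\mathbb R^d$. While some $\ell\in\mathcal U$ has $\gamma(E\cap\Pi_\ell^+)>1/N$, replace $E$ by $E\setminus\Pi_\ell^+$.

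This stops after fewer than $N$ steps, so the final $E$ belongs to $\mathcal E$. If $I$ is the set of indices used, then $E$ contains the $\rho$-neighborhood of $E_I$. By (5) and (T2), $\gamma(E^c)\le d^{-10}$.

Every $\ell\in\mathcal U$ now satisfies
$$\gamma(E\cap\Pi^+_\ell)\le1/N\qquad\text{and}\qquad j_\ell+\rho\le\theta u_\ell^Tg_\ell+2\log d.$$
Hence either $g_\ell\in B(E)$ or $u_\ell^Tg_\ell<d^{1/4}$. By (E2), the set
$$\mathcal U_0=\{\ell\in\mathcal U:j_\ell\le2d^{1/4}\}$$
has at least $\varepsilon k/4$ elements.

**Step 4: their directions are spread out.** First, only $O(d)$ good classes can share a vector $w$. The winner among such classes is determined by $y=u_w^Tx$, so they win on disjoint sets of values of $y$. Under $P_\ell$, the variable $y$ is Gaussian with variance $1-\theta^2$ and mean in $[-2\sqrt d,2\sqrt d]$. Accuracy at least $\varepsilon$ therefore requires a subset of $[-d,d]$ whose length is bounded below by a positive constant.

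Second, for a small constant $\zeta>0$, at most $e^{Rd/4}$ vectors in $A^d$ have direction within $\zeta$ of any given unit vector. Indeed, two such vectors of equal norm are at distance $O(\zeta\sqrt d)$, so they differ in $O(\zeta^2d)$ coordinates. Count the Hamming ball and multiply by the polynomial number of possible norms.

We can therefore choose $I\subset\mathcal U_0$ greedily, with $|I|=\lceil e^{Rd/2}\rceil\le N$ and with $\zeta$-separated directions. By (T3), $\mathbb E\max_{\ell\in I}u_\ell^TG$ is at least a positive constant times $\sqrt d$. Then (T2) gives
$$\gamma(E_I)\le\mathbb P\Big(\max_{\ell\in I}u_\ell^TG<2d^{1/4}\Big)\to0.$$
This contradicts (5). ∎

## C Proof of Theorem 4.2

### C.1 Reduction to a monotonicity statement

Shifting $A$ leaves $J$ unchanged, and a positive rescaling is absorbed in $t$. So take $A=\{0,1\}$. A constant $V$ gives $J\le0$. Otherwise write $\mathbb P(V=0)=\Phi(u)$. Then $\mathbb E[VG]\le\varphi(u)$, with equality for $V=\mathbf 1\{G>u\}$. Hence
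$$C_A(\theta)=\sup_{t\ge0,\ u\in\mathbb R}\big[t\theta\varphi(u)-M(t,u)\big],$$
where, with $H_2$ the binary entropy,
$$M(t,u)=\min_y\big[Q(u)y+\mathbb E\log(1+e^{tG-y})\big]-H_2(Q(u)).$$

The function $M$ is even in $u$, and $M(t,0)=\mathbb E\log\cosh(tG/2)$. Restricting to $u=0$ therefore gives exactly $C_1(\theta)$. It suffices to show that $M$ is nondecreasing in $u\ge0$ along every curve on which $t\varphi(u)$ is constant.

Let $\psi(y)=1/(1+e^{-y})$ and $\tau=t^2$, and define
$$F(y,\tau)=\mathbb E\psi(y+\sqrt\tau G),\qquad U=\Phi^{-1}(F),\qquad\Lambda(u)=\log\frac{\Phi(u)}{Q(u)}.$$
The minimizing $y$ solves $U(y,\tau)=u$, and $y\ge0$ when $u\ge0$. The envelope theorem and Gaussian integration by parts give
$$M_t=tF_y,\qquad M_u=\varphi(u)\big(\Lambda(u)-y\big).$$
Along the curve, $dt/du=tu$. The derivative of $M$ along it is thus $\varphi(u)\Psi$, where
$$\Psi(y,\tau)=\tau UU_y-y+\Lambda(U).$$
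We must show that $\Psi\ge0$ for $y,\tau\ge0$.

### C.2 Two elementary inequalities

Put $P=\Phi Q$ and $\Delta=2\Phi-1$. For $u>0$,
$$\tfrac12\varphi\Delta<uP<\varphi\Delta.\tag{6}$$
Both $\varphi\Delta/u-P$ and $2P-\varphi\Delta/u$ vanish at infinity, so it is enough to show that they decrease.

The first has derivative $\varphi(2u\varphi-\Delta)/u^2$, which is negative because $\Delta=2\int_0^u\varphi>2u\varphi$. The second has derivative $\varphi\,[(1-u^2)\Delta-2u\varphi]/u^2$. The bracket vanishes at $0$ and has derivative $-2u\Delta<0$. This proves (6).

### C.3 Two maximum principles

Write $\mathcal D=\partial_\tau-\frac12\partial_y^2$, $v=U_y>0$ and $z=U_{yy}$. From $\mathcal DF=0$ we obtain
$$\mathcal DU=-\tfrac12Uv^2,\qquad\mathcal Dv=-\tfrac12v^3-Uvz,\qquad\mathcal Dz=-\tfrac52v^2z-Uz^2-Uvz_y.\tag{7}$$
Fix $T>0$ and work on the strip $y\ge0$, $0\le\tau\le T$.

**First, $z\le0$.** We check the boundary of the strip.

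- At $y=0$ we have $z=0$, since $U$ is odd in $y$.
- At $\tau=0$ we have $U=\Lambda^{-1}$. This is concave on $y\ge0$, because $\Lambda''=\varphi(\varphi\Delta-uP)/P^2\ge0$ on $u\ge0$ by (6).
- The density $F_y$ is even and log-concave, so $F_{yy}\le0$. Also $F_y\le1-F=Q(U)$, so $Uv\le UQ(U)/\varphi(U)\le1$. Thus $z=F_{yy}/\varphi(U)+Uv^2\le1/U$, which tends to zero as $y\to\infty$, uniformly in $\tau\le T$.

A positive supremum of $z$ would therefore be attained at a point with $y,\tau>0$. At that point $z_y=0$ and $\mathcal Dz\ge0$. But (7) gives $\mathcal Dz<0$ there, a contradiction.

**Second, $\Psi\ge0$.** We have $\Psi=0$ at $y=0$ and at $\tau=0$. As $y\to\infty$, dominated convergence shows that $e^y(1-F)$ and $e^yF_y$ both tend to $e^{\tau/2}$, uniformly in $\tau\le T$. Consequently
$$Uv=\frac{UQ(U)}{\varphi(U)}\cdot\frac{F_y}{1-F}\to1,\qquad\Lambda(U)-y\to-\frac\tau2,$$
and $\Psi\to\tau/2$ uniformly.

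Evaluate $\varphi,P,\Delta$ at $U$, and put $\omega=F_y/P=\varphi v/P$. Using (7) and $\mathcal DF=0$, we find
$$\mathcal D(Uv)=-Uv^3-(1+U^2)vz,\qquad\mathcal D\Lambda(U)=-\tfrac12\Delta\omega^2,\qquad\Psi_y=\tau v^2+\tau Uz-1+\omega.$$
Combining these identities gives
$$\mathcal D\Psi+Uv\,\Psi_y=-\tau vz+\omega^2\Big(\frac{UP}{\varphi}-\frac\Delta2\Big).$$
For $y>0$ the right side is positive, by $z\le0$ and (6).

A negative infimum of $\Psi$ would be attained at a point with $y,\tau>0$. There $\Psi_y=0$ and $\mathcal D\Psi\le0$, a contradiction. Hence $\Psi\ge0$. ∎

## D Proof of Theorem 4.3

After eliminating the intercept, the objective is, up to a constant,
$$\sum_i\big(w^T(x_i-\bar x)\big)^2-2v_\ell^Tw+\lambda\|w\|_\infty.$$
For $\lambda<\lambda_\ell$, small positive multiples of $\operatorname{sign}(v_\ell)$ make it negative. Every minimizer is then nonzero and satisfies $2v_\ell^Tw\ge\lambda\|w\|_\infty$. Equivalently,
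$$\sum_i|v_{\ell i}|\Big(1-\frac{\operatorname{sign}(v_{\ell i})\,w_i}{\|w\|_\infty}\Big)\le\frac{\lambda_\ell-\lambda}2.$$
All terms are nonnegative, and almost surely no $v_{\ell i}$ vanishes. This proves the first claim.

By (A4),
$$v_\ell/m=(1-c)\theta g_\ell+e_\ell,$$
where $e_\ell$ and $\bar x$ are centered Gaussian vectors with covariances $o(1)I_d$, uniformly in $\ell$. Since $\log k=O(d)$, a union bound and (T2) give $\max_\ell\|e_\ell\|+\|\bar x\|=o(\sqrt d)$ in probability. No independence between these vectors is needed.

Fix $\eta>0$. The probability that some $g_\ell$ has at least $\eta d$ coordinates in $[-\zeta,\zeta]$ is at most $k2^d\zeta^{\eta d}$. This tends to zero for a small constant $\zeta$. On the remaining coordinates, a sign change requires $|e_{\ell i}|\ge(1-c)\theta\zeta$, which happens at only $o(d)$ of them.

Since $\eta$ is arbitrary, $\operatorname{sign}(v_\ell)$ and $\operatorname{sign}(g_\ell)$ differ in $o(d)$ coordinates, uniformly in $\ell$. Therefore, in probability,
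$$\max_\ell\ \sup_{\|x\|\le2\sqrt d}\big|\operatorname{sign}(v_\ell)^T(x-\bar x)-\operatorname{sign}(g_\ell)^Tx\big|=o(d).$$

Apply (3) with $A=\{\pm1\}$, $q=\operatorname{sign}$, $b=0$ and the optimal $t$, for which $J=C_1(\theta)>R$. With probability tending to one, the correct class wins under the scores $\operatorname{sign}(g_\ell)^Tx$ by at least $\delta d/t$. A test point also has norm at most $2\sqrt d$ with probability tending to one. The $o(d)$ perturbation therefore leaves the winner unchanged. ∎

## E Proof of Theorem 4.4 and Corollary 4.5

Mixing with $q\equiv0$ gives $C_A(\theta,p)\ge pC_A(\theta)$, so $p_*<1$. By (T4) and concavity of entropy, for $p\le1/2$,
$$C_A(\theta,p)\le\theta^2\big(H_2(p)+p\log|A|\big).\tag{8}$$
In particular $p_*>0$.

**Upper bound.** Fix $p'<p_*$. A classifier with at most $pdk$ nonzero weights has at most $(p/p')k$ classes with $\|w_\ell\|_0>p'd$. By regularity and Theorem 4.1(ii), fewer than $\varepsilon k$ of the others have accuracy at least $\varepsilon$. Letting $p'\uparrow p_*$, with $\varepsilon$ arbitrary, proves the upper bound and (a). Statement (b) is Theorem 4.1(ii) at budget $p$.

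**Lower bound.** Fix $p'\in(p_*,1)$ and take the classifier of Theorem 4.1(i) at budget $p'$. Keep $\lfloor k\min\{1,p/p'\}\rfloor$ classes and switch off the rest. The total budget is met. Removing competitors cannot hurt the retained classes, so the accuracy is at least $\min\{1,p/p'\}-o(1)$. Let $p'\downarrow p_*$. ∎

**The corollary.** Inequality (8) gives the upper bound. For the lower bound, take a nonzero $a\in A$; by symmetry we may assume $a>0$. Let $Q(u)=p<1/2$, and choose
$$V=a\mathbf 1\{G>u\},\qquad ta=\theta u,\qquad b(0)=0,\qquad b(a)=\log p-\theta^2u^2/2.$$
Send all other values of $b$ to $-\infty$. The inequalities $\log(1+x)\le x$, $H_2(p)\ge-p\log p$ and $\varphi(u)\ge up$ give
$$C_A(\theta,p)\ge p\big(\theta^2u^2/2-1\big).$$
Since $u^2\sim2\log(1/p)$ as $p\to0$, the corollary follows. ∎
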